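\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\TS}{\mathtt{TS}}
\newcommand{\ALG}{\mathtt{ALG}}
\newcommand{\eps}{\epsilon}
\newcommand{\At}{A^{(t)}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Incentivizing Combinatorial Bandit Exploration\\ without Posterior Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
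\maketitle

\begin{abstract}
A bandit algorithm that only issues recommendations can explore only if its users are willing to follow them. Hu, Ngo, Slivkins and Wu (2022) showed that Thompson Sampling meets this requirement in combinatorial semi-bandits once every atom has been sampled often enough. Their proof, like the other analyses of this kind that we know, goes through a concentration bound for the Bayesian posterior. We give a short, self-contained proof that needs no such bound. It rests on an exact identity: the expected \emph{empirical} advantage of an arm, given that it is recommended, equals its expected \emph{true} advantage, given that it is optimal. The only error left to control is the selection bias of a sample average. We obtain the theorem in full, with an explicit constant and with the factor $d^2$ in the sample size reduced to $d$, the number of atoms.
\end{abstract}

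\section{Introduction}

In \emph{incentivized exploration}, a bandit algorithm advises a stream of users, each of whom cares only about her own reward. The algorithm needs some of them to try actions that currently look inferior. Its only leverage is that it has seen the past outcomes and they have not. It is called \emph{Bayesian incentive-compatible} (BIC) if following the advice is always a user's best response. The model goes back to \citet{KMP14}; an introduction can be found in \citet[Ch.~11]{Sli19}.

\citet{HNSW22} studied this problem for \emph{combinatorial semi-bandits}, where an arm is a set of atoms from a ground set of size $d$, and the prior is independent across atoms. Their main result (Theorem~3.1 in the arXiv version) is that Thompson Sampling is BIC after a warm start with $C\,d^2\,\eps_\TS^{-2}\log(1/\delta_\TS)$ samples per atom. Here $\eps_\TS$ and $\delta_\TS$ are parameters of the prior, and $C$ is an unspecified absolute constant.

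\xhdr{Our contributions.}
We give a simpler proof of this theorem. It consists of two chains of relations, \eqref{eq:signal} and \eqref{eq:bias} below. Besides Jensen's inequality it uses two textbook facts, Harris's inequality and Hoeffding's lemma, each proved in a few lines in Appendix~\ref{app:tools}. As a by-product, $\frac12\, d\,\eps_\TS^{-2}\ln(1/\delta_\TS)$ samples per atom suffice. Changing one line gives the companion result on two correlated arms, which \citet{HNSW22} state without proof. Their algorithms for collecting the initial samples are a separate matter, which we do not revisit.

\xhdr{Discussion.}
Let $\Delta$ be the difference in mean reward between arms $A$ and $A'$. We must show that $\Delta$ is nonnegative on average when $A$ is \emph{recommended}, and we know that it is large on average when $A$ is \emph{optimal}. Under Thompson Sampling these two conditionings agree on any function of the data. So one looks for a function of the data to stand in for $\Delta$.

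The proof of \citet{HNSW22} uses the posterior mean of $\Delta$. This stand-in is exact on the first event. On the second, it has an error that depends on the prior and on how the data were gathered, and most of the machinery serves to bound this error. A Bayesian Chernoff bound transfers concentration from sample averages to the posterior. The triangle and Cauchy--Schwarz inequalities pass from atoms to arms. A further lemma bounds sub-Gaussian tails on a rare event.

We use a sample average instead. Being unbiased, it is exact on the \emph{second} event. The error moves to the first event, and it is now a sum of bounded terms that are independent given the true means. One application of Jensen's inequality to its moment generating function finishes the proof. No posterior quantity is ever estimated, and no tail probability is computed.

\xhdr{Related work.}
The argument via posterior means and the Bayesian Chernoff bound are due to \citet{SS21}, who treated independent arms. \citet{HNSW22} carried the argument over to semi-bandits, and \citet{Sel23} to linear bandits. \citet{KSG24} developed a general framework that includes semi-bandits and correlated priors; it relies on concentration bounds for posterior samples. The collection of initial data is studied in, among others, \citet{MSS20}, \citet{Sel23} and \citet{SchS25}. \citet{RBR26} derive approximate incentive-compatibility from swap regret, in a different model where users are unsure of their arrival times.

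Several ingredients of our proof are borrowed. The use of Harris's inequality is exactly that of \citet{SS21} and \citet{HNSW22}. Exchanging the chosen arm with the optimal arm inside a function of the history is the device of \citet{RVR14}, who applied it to upper confidence bounds to control regret. The Jensen step is the standard argument behind sub-Gaussian maximal inequalities, and is a single-event analogue of the selection-bias bound of \citet{RZ20}. What is new, to our knowledge, is to apply the exchange to an unbiased estimator, which yields the identity in \eqref{eq:signal} and makes posterior concentration unnecessary.

\section{Problem Formulation and Preliminaries}

We work in the model of \citet{HNSW22} and mostly keep their notation.

\xhdr{Combinatorial semi-bandits.}
The atoms are $[d]=\{1,\dots,d\}$, and the arms form a known family $\calA$ of at least two subsets of $[d]$. In round $t=1,\dots,T$ the algorithm selects $\At\in\calA$. Every atom in $\At$ is then \emph{sampled}: it yields a reward in $[0,1]$, which the algorithm sees and collects.

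\xhdr{Stochastic rewards and Bayesian priors.}
The mean rewards $\theta_1,\dots,\theta_d\in[0,1]$ are drawn once, independently, from known priors. Given $\theta=(\theta_1,\dots,\theta_d)$, all rewards are independent, and those of atom $\ell$ follow a distribution $\calD_\ell$ that is determined by $\theta_\ell$ and has mean $\theta_\ell$. The mean reward of arm $A$ is $\mu(A)=\sum_{\ell\in A}\theta_\ell$.

\xhdr{Incentive-compatibility.}
An algorithm is BIC if
\begin{equation}\label{eq:BIC}
\E\big[\mu(A)-\mu(A')\mid \At=A\big]\ge 0
\end{equation}
for every round $t$ and all $A,A'\in\calA$ such that $\Pr[\At=A]>0$.

\xhdr{Conventions.}
We generate the rewards in advance, as is standard \citep[Section~4.6]{LS20}. Given $\theta$, draw independent $r_{\ell,j}\sim\calD_\ell$ for all $\ell\in[d]$ and $j\ge1$, and let the $j$-th sample of atom $\ell$ return $r_{\ell,j}$. Each sample reads an entry that has not been seen before. So the joint law of $\theta$ and the history is unchanged, however adaptively the arms are chosen.

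We write $x_+=\max(x,0)$. The optimal arm $A^*$ maximizes $\mu$, with ties broken by a fixed ordering of the arms.\footnote{This is the convention of \citet{SS21}, and is how we read the unspecified fixed rule in \citet{HNSW22}. Both their proof and ours use the resulting monotonicity of $\ind{A^*=A}$. Appendix~\ref{app:ties} shows that some such convention is necessary. The rule is immaterial if ties have probability zero.}

\xhdr{Thompson Sampling} \citep{Tho33} draws $\At$ from the conditional law of $A^*$ given $\calF_t$, the history of arms and rewards before round $t$. Our proof uses only the following consequence:
\begin{equation}\label{eq:match}
(\calF_t,\At)\ \text{ and }\ (\calF_t,A^*)\ \text{ have the same distribution.}
\end{equation}

\section{Thompson Sampling is BIC}

The warm start is measured by the two parameters of \citet{HNSW22}, together with the largest number of atoms on which two arms differ:
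\[
\eps_\TS=\min_{A\ne A'}\E\big[(\mu(A)-\mu(A'))_+\big],\qquad
\delta_\TS=\min_{A}\Pr[A^*=A],\qquad
k=\max_{A,A'}|A\triangle A'|\le d .
\]
We take $\eps_\TS,\delta_\TS>0$; otherwise the sample size below is infinite and there is nothing to prove.

\begin{theorem}\label{thm:main}
Fix $T_0$ in advance. Suppose $\ALG$ is BIC and, with probability one, its first $T_0$ rounds contain at least
\[
n_\TS=\tfrac12\,k\,\eps_\TS^{-2}\,\ln(1/\delta_\TS)
\]
samples of every atom. Then following $\ALG$ up to round $T_0$ and Thompson Sampling afterwards is BIC.
\end{theorem}

\begin{remark}
Since $k\le d\le d^2$, this contains Theorem~3.1 of \citet{HNSW22}. For ordinary multi-armed bandits the arms are singletons and $k=2$, which gives Theorem~4.1 of \citet{SS21} with absolute constant $1$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rounds $t\le T_0$ satisfy \eqref{eq:BIC} by assumption. Fix $t>T_0$ and arms $A\neq A'$. Let $n=\lceil n_\TS\rceil$ and $s_\ell=\ind{\ell\in A}-\ind{\ell\in A'}$, and define the true and empirical gaps
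\[
\Delta=\mu(A)-\mu(A')=\sum_{\ell=1}^d s_\ell\,\theta_\ell,
\qquad
\hD=\frac1n\sum_{\ell=1}^d\sum_{j=1}^n s_\ell\, r_{\ell,j}.
\]

\emph{A recommended arm has a large empirical gap.} We have
\begin{equation}\label{eq:signal}
\E[\hD\mid \At=A]
\;=\;\E[\hD\mid A^*=A]
\;=\;\E[\Delta\mid A^*=A]
\;\ge\;\E[\Delta_+]
\;\ge\;\eps_\TS .
\end{equation}
The first equality follows from \eqref{eq:match}, because the warm start makes $\hD$ a function of $\calF_t$. The second holds because $\E[\hD\mid\theta]=\Delta$ and $A^*$ is a function of $\theta$. For the first inequality, note that $\Delta=\Delta_+$ when $A^*=A$. Every difference $\mu(A)-\mu(B)$, $B\in\calA$, is nondecreasing in $\theta_\ell$ for $\ell\in A$ and nonincreasing in $\theta_\ell$ for $\ell\notin A$. The same is therefore true of $\Delta_+$ and $\ind{A^*=A}$, so they are nonnegatively correlated by Harris's inequality (Lemma~\ref{lem:harris}).

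\emph{The empirical gap has a small bias.} Let $b=\E[\hD-\Delta\mid \At=A]$. For every $\lambda\in\R$,
\begin{equation}\label{eq:bias}
\delta_\TS\, e^{\lambda b}
\;\le\;\Pr[\At=A]\cdot\E\big[e^{\lambda(\hD-\Delta)}\mid \At=A\big]
\;\le\;\E\big[e^{\lambda(\hD-\Delta)}\big]
\;\le\;e^{\lambda^2k/(8n)} .
\end{equation}
The first step is Jensen's inequality, with $\Pr[\At=A]=\Pr[A^*=A]\ge\delta_\TS$ from \eqref{eq:match}. For the last step, condition on $\theta$. Then $\hD-\Delta$ is a sum of at most $kn$ independent terms $\pm(r_{\ell,j}-\theta_\ell)/n$, and each contributes a factor of at most $e^{\lambda^2/(8n^2)}$ by Hoeffding's lemma (Lemma~\ref{lem:hoeffding}).

Setting $\lambda=4nb/k$ in \eqref{eq:bias} gives $2nb^2/k\le\ln(1/\delta_\TS)$, so $b\le\eps_\TS$ by the choice of $n$. By \eqref{eq:signal},
\[
\E[\Delta\mid \At=A]=\E[\hD\mid \At=A]-b\;\ge\;0. \qedhere
\]
\end{proof}

\subsection{Two arms with a correlated prior}

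Independence of the prior entered only through Harris's inequality. With two arms that step is not needed, and we recover Theorem~3.6 of \citet{HNSW22}. As they do, we model the two arms as singletons.

\begin{theorem}
If $\calA=\{\{1\},\{2\}\}$, then Theorem~\ref{thm:main} remains true under any joint prior on $(\theta_1,\theta_2)$, with $n_\TS=\eps_\TS^{-2}\ln(1/\delta_\TS)$.
\end{theorem}

\begin{proof}
Here $\Delta\cdot\ind{A^*=A}=\Delta_+$, so $\E[\Delta\mid A^*=A]=\E[\Delta_+]/\Pr[A^*=A]\ge\E[\Delta_+]$. Thus \eqref{eq:signal} holds, and the rest of the proof applies with $k=2$.
\end{proof}

\appendix

\section{Classical probabilistic tools}\label{app:tools}

These are the two facts used above, with their usual proofs.

\begin{lemma}[\citealp{Har60}]\label{lem:harris}
Let $\theta\in[0,1]^d$ have independent coordinates. Let $f,g:[0,1]^d\to\R$ be bounded and measurable, and in each coordinate either both nondecreasing or both nonincreasing. Then $\E[f(\theta)g(\theta)]\ge\E[f(\theta)]\,\E[g(\theta)]$.
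\end{lemma}

\begin{proof}
For $d=1$, let $\theta'$ be an independent copy of $\theta$ and take expectations in
$(f(\theta)-f(\theta'))(g(\theta)-g(\theta'))\ge0$.
For $d>1$, apply this to $\theta_d$ with the other coordinates fixed. It gives $\E[fg]\ge\E[\bar f\bar g]$, where the bar denotes averaging over $\theta_d$. The functions $\bar f,\bar g$ satisfy the hypothesis in $d-1$ variables, so induction applies.
\end{proof}

\begin{lemma}[\citealp{Hoe63}]\label{lem:hoeffding}
If a random variable $r$ takes values in $[0,1]$, then $\E[e^{u(r-\E[r])}]\le e^{u^2/8}$ for all $u\in\R$.
\end{lemma}

\begin{proof}
The function $\psi(u)=\ln\E[e^{u(r-\E[r])}]$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $r$ under the law reweighted by $e^{ur}$. This law is supported on $[0,1]$, so $\psi''\le\frac14$ and $\psi(u)\le u^2/8$.
\end{proof}

\section{Motivation for the tie-breaking convention}\label{app:ties}

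This appendix is not needed for the proofs above. It shows that under an unrestricted tie-breaking rule, $n=\lceil C d^2\eps_\TS^{-2}\ln(1/\delta_\TS)\rceil$ samples per atom need not suffice, whatever the constant $C>0$.

Let $p\to0$ and $\gamma=p^{3/2}$. Take four singleton arms with Bernoulli rewards and independent means. Let $\theta_1=\frac12$, let $\theta_2$ be uniform on $\{0,\frac12,\frac12+\gamma,1-\gamma\}$, and let each of $\theta_3,\theta_4$ equal $0,\frac12,1$ with probabilities $p,1-2p,p$. Arm $1$ wins a four-way tie, and any other tie goes to the largest index. For small $p$ we have $\eps_\TS=p/2$ and $p/2\le\delta_\TS\le1/4$. Hence $n\gamma^2\to0$ and $2^{-n}=o(p^2)$. All prior means equal $\frac12$, so playing each arm $n$ times in a fixed order is BIC. Now run Thompson Sampling in round $t=4n+1$.

Let $U$ be the event that all four means are $\frac12$, and $V$ the event that $\theta_2=\frac12+\gamma$ and the other means are $\frac12$. Each has probability $\frac14-o(1)$. Since $A^*=1$ on $U$,
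\[
\Pr[\At=1,\,U]=\E\big[\Pr[A^*=1\mid\calF_t]\cdot\Pr[U\mid\calF_t]\big]\ge\E\big[\Pr[U\mid\calF_t]^2\big]\ge\Pr[U]^2 .
\]
By Pinsker's inequality, the laws of $\calF_t$ given $U$ and given $V$ are at total variation distance $O(\gamma\sqrt n)=o(1)$. Therefore $\Pr[\At=1,\,V]\ge\frac1{16}-o(1)$.

On the other hand, $\theta_1>\theta_2$ forces $\theta_2=0$, and hence the event $W$ that all samples of arm $2$ are zero. Also, $A^*=1$ only on $U$ or when $\theta_2=\theta_3=\theta_4=0$. So \eqref{eq:match} gives $\Pr[\At=1,\,W]=\Pr[A^*=1,\,W]\le2^{-n}+p^2$. Altogether,
\[
\E\big[(\theta_1-\theta_2)\,\ind{\At=1}\big]\le\tfrac12\,(2^{-n}+p^2)-\big(\tfrac1{16}-o(1)\big)\,p^{3/2}.
\]
This is negative for small $p$, so \eqref{eq:BIC} fails.

\end{document}
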